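# Sharp Approximation Bounds for Sparse Kernel Regression with Convex Penalties

Claude

*Autonomous unpublished manuscript*

## Abstract

Greedy selection approximates a kernel ridge regression solution by $k$ terms with error $O(1/k)$. Sparseness can also be obtained by adding a convex penalty to the objective. We determine how far the greedy bound extends to this approach, for penalties that may be random and may depend on the inputs, but not on the outputs.

Let the $n$ inputs have norm at most $M$, and let $\lambda$ be the ridge parameter. Suppose the dual solution has 1-norm at most $B$, and its normalized magnitudes have relative entropy at most $D$ with respect to the uniform distribution. Put $D_*=\min(D,\ln(n/k))$. When $D_*$, $k/D_*$ and $\lambda k/M^2$ tend to infinity, the smallest worst case error attainable with $k$ expected terms is
$$\Big(\frac14+o(1)\Big)\frac{\lambda M^2B^2D_*}{k}.$$
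When $D$ is unrestricted, the factor $\ln(n/k)$ persists along the entire regularization path. For penalties that ignore the inputs, it also persists after refitting.

## 1 Introduction

Gaussian process regression, or equivalently kernel ridge regression, uses one coefficient per training point. For large samples it is natural to replace the exact solution by a sparse one. [Zhang, 2002] proved that several greedy and randomized procedures do so with error $O(1/k)$, whatever the sample size. That paper argues for greedy methods over direct convex formulations such as basis pursuit, partly because the latter control sparseness only indirectly and in general lack comparable bounds. It gives no lower bound for convex formulations as a class.

This leaves open whether the bounds could be extended to a better designed convex penalty. We show that an unbounded factor must be lost, and we find its exact asymptotic value. The lower bound covers every convex penalty chosen without looking at the outputs, even one tailored to the kernel matrix with unlimited computation. The worst case is taken over kernels as well as outputs.

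The lost factor quantifies an observation in Section 7 of [Zhang, 2002]. Greedy bounds are proved by averaging over a probability measure on the basis vectors, and a greedy algorithm does not need to know this measure. We find that a convex penalty pays for the relative entropy between this measure and the uniform one.

Section 2 discusses earlier work, and Section 3 fixes notation. Section 4 defines the class of algorithms. Section 5 proves the lower bound and the matching upper bound. Section 6 treats parameter tuning, other losses and refitting. Section 7 compares the methods, and Section 8 summarizes. We study approximation of the training objective and do not address generalization.

## 2 Previous work

Maurey's sampling argument and its greedy versions [Jones, 1992, Barron, 1993] give squared error $B^2/k$ for a combination of unit vectors whose coefficients have 1-norm $B$. This order is optimal among all $k$-term approximations [Shalev-Shwartz et al., 2010, Mirrokni et al., 2017]. Such lower bounds apply to every method and so cannot separate two methods. The same is true of the spectral lower bounds for sparse Gaussian processes in [Burt et al., 2020].

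In [Shalev-Shwartz et al., 2010], the optimal order is also obtained by solving a 1-norm constrained problem and then sampling from its solution. Bounds on the support of the 1-norm penalized solution itself, such as those of [Belloni and Chernozhukov, 2013], assume conditions on sparse eigenvalues. We make no such assumption.

Limits on the statistical risk of penalized estimators are known for separable penalties [Zhang et al., 2017] and for broad classes of convex penalties [Bellec, 2018, Celentano and Montanari, 2022]. They concern estimation from noisy data, with no budget on the number of terms. The barrier of [Lin et al., 2026] concerns the restricted condition number and rests on a complexity hypothesis. To our knowledge, the best earlier lower bound that applies to all convex penalties in our setting is the universal one of order $1/k$. We improve it by the factor $D_*$, unconditionally and with the exact constant.

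Several ingredients are borrowed:

- Polytopes like those in Lemma 5.1 are classical; see [Bárány and Füredi, 1988].
- Lemma 5.2 is motivated by the relation between support size and degrees of freedom [Zou et al., 2007].
- Random 1-norm weights were used for variable selection in [Meinshausen and Bühlmann, 2010].
- Lemma 5.4 is the standard analysis of the Widrow–Hoff rule [Cesa-Bianchi et al., 1996].
- Appendix A uses the volume polynomial of a sum of gradient maps, as in [Alesker et al., 1999].
- Proposition 7.1 follows the topological method of [DeVore et al., 1989].

## 3 Preliminaries

### 3.1 Ridge regression

Let $x_1,\dots,x_n$ be feature vectors in a Hilbert space $H$ with $\|x_i\|\le M$, and let $K=[x_i^Tx_j]$. Given outputs $y\in\mathbb R^n$ and $\lambda>0$, define
$$R(w)=\frac1{2n}\sum_{i=1}^n(w^Tx_i-y_i)^2+\frac\lambda2\|w\|^2,\qquad w(\alpha)=\sum_{i=1}^n\alpha_ix_i .$$
The minimizer of $R$ is $\hat w=w(\hat\alpha)$, where $\hat\alpha=(K+\lambda nI)^{-1}y$. Put $C=\frac1n\sum_ix_ix_i^T$, $G=C+\lambda I$ and $\|v\|_G^2=v^TGv$. The approximation error is
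$$\Delta(\alpha)=R(w(\alpha))-R(\hat w)=\tfrac12\|w(\alpha)-\hat w\|_G^2=\tfrac12(\alpha-\hat\alpha)^TA(\alpha-\hat\alpha),$$
where $A=K^2/n+\lambda K$.

For $\hat\alpha\ne0$, let
$$p_i=\frac{|\hat\alpha_i|}{\|\hat\alpha\|_1},\qquad D(\hat\alpha)=\sum_ip_i\ln(np_i),$$
and set $D(0)=0$. For given $n,\lambda,M$, we denote by $\mathcal P(B,D)$ the class of problems with $\|\hat\alpha\|_1\le B$ and $D(\hat\alpha)\le D$. The case $D=\infty$ is the usual convex hull assumption. In asymptotic statements all parameters may vary, subject to
$$D_*:=\min(D,\ln(n/k))\to\infty,\qquad D_*/k\to0. \tag{1}$$

### 3.2 Libraries of basis vectors

The next fact lets us describe hard problems geometrically.

**Proposition 3.1** *Let $a_1,\dots,a_n$ be Euclidean vectors of norm at most one. There are inputs with $\|x_i\|\le M$ for which every $\hat\alpha\in\mathbb R^n$ is the dual solution for some $y$, and*
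$$\Delta(\alpha)=\frac{\lambda M^2}2\Big\|\sum_i\hat\alpha_ia_i-\sum_i\alpha_ia_i\Big\|^2 .$$

*Proof.* Let $A_0=[a_i^Ta_j]$. By the spectral theorem there is a positive semidefinite $K$ with $K^2/n+\lambda K=\lambda M^2A_0$. Then $K\preceq M^2A_0$, so $K_{ii}\le M^2$. Take inputs with Gram matrix $K$, and $y=(K+\lambda nI)\hat\alpha$. □

We call $(a_i)$ the *library* and $\sum_i\hat\alpha_ia_i$ the *target*. By rescaling, we take $\lambda M^2=B=1$ in the proofs of all lower bounds.

## 4 Convex sparse regression algorithms

**Definition 4.1** *A convex algorithm draws a closed proper convex function $\Omega:\mathbb R^n\to(-\infty,\infty]$ and returns*
$$\tilde\alpha\in\arg\min_\alpha\,[R(w(\alpha))+\Omega(\alpha)]. \tag{2}$$
*The distribution of $\Omega$ may depend on the inputs and on $n,k,\lambda,M,B,D$, but not on $y$. Minimizers are assumed to exist, and ties are broken by any measurable rule. Write $S$ for the support of $\tilde\alpha$. The algorithm has budget $k$ on a class if $E|S|\le k$ for every problem in that class.*

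This includes weighted 1-norms, group and sorted norms, the elastic net, and arbitrary convex constraints. It also includes regression on centers chosen from the inputs alone, for which $\Omega$ is the indicator of a coordinate subspace. It excludes procedures that build their penalty from a preliminary fit to $y$.

The following member of the class will turn out to be asymptotically optimal. With $\ln_+=\max(\ln,0)$, let
$$g(u)=\sqrt{1+2\ln_+(nu/m)},\qquad \omega(u)=1+g(u).$$

**Algorithm 1** *(Squared random 1-norm)*

> Given integers $k\le n$ and $m\ge1$ with $k'=k-4m-2>0$
> let $\nu=M^2(\lambda+M^2/m)$ and $c=\nu/k'$
> draw $U_1,\dots,U_n$ independently and uniformly from $(0,1)$, and let $\omega_i=\omega(U_i)$
> independently draw $m$ indices uniformly with replacement, and reset their weights to $0$
> let $\|\alpha\|_\omega=\sum_i\omega_i|\alpha_i|$ and $\Omega(\alpha)=\frac c2\|\alpha\|_\omega^2$
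> return the solution of (2) of least Euclidean norm

Here (2) is a convex quadratic program that is bounded below, so it has a solution. We call the indices of weight zero *free*.

## 5 Approximation bounds for convex algorithms

### 5.1 The lower bound

We first need a small library whose convex hull contains a large ball.

**Lemma 5.1** *Suppose $\Lambda\to\infty$ and $\Lambda/d\to0$. There are $N\le de^\Lambda$ vectors $z_1,\dots,z_N\in\mathbb R^d$ of norm at most one whose convex hull contains the centered ball of radius $\rho_0$, where $\rho_0^2=(2-o(1))\Lambda/d$.*

*Proof.* Let $b=\lceil\min(\Lambda^2,\sqrt{\Lambda d})\rceil$. Then $\Lambda=o(b)$, $b=o(d)$ and $\ln b=o(\Lambda)$. Define $h>0$ by $(1-h^2)^{b/2}=b^3e^{-\Lambda}$, so that $h^2=(2-o(1))\Lambda/b$.

On the unit sphere of $\mathbb R^b$, a cap $\{z:z^Tu\ge h\}$ has at least the area of its base. Its normalized measure is therefore at least $(1-h^2)^{b/2}/(2b)$. Thus $\lfloor e^\Lambda\rfloor$ independent uniform points all miss a given cap with probability at most $e^{-b^2/4}$. The sphere has a $1/b$-net of size at most $(3b)^b$. A union bound yields points with $\max_iz_i^Tu\ge h-1/b$ for every unit vector $u$.

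Place a copy of these points in each of $L=\lceil d/b\rceil$ orthogonal blocks. A unit vector has norm at least $L^{-1/2}$ in some block. Hence the convex hull contains the ball of radius $\rho_0=(h-1/b)/\sqrt L$. Finally, project onto $\mathbb R^d$. □

The next lemma is the main step. On targets that receive sparse solutions, convexity prevents the map from target to residual from contracting volume very much.

**Lemma 5.2** *Let $Z$ be a $d\times n$ matrix whose columns have squared norm at most $\zeta$. Let $V\succeq0$ satisfy $u^TVu\ge v\|u\|^2$, with $v>0$, whenever $u$ has at most $s$ nonzero entries. Fix a convex $\Omega$, let $f$ be uniform in the centered ball of radius $\rho$ in $\mathbb R^d$, and let $\alpha(f)$ minimize*
$$\tfrac12\|f-Z\alpha\|^2+\tfrac12\alpha^TV\alpha+\Omega(\alpha).$$
*Write $S$ for its support and $r=f-Z\alpha(f)$. Then for every $\epsilon>0$,*
$$P\big(|S|\le s,\ \|r\|\le\epsilon\rho\big)\le\Big[\epsilon\Big(1+\frac{\zeta s}{vd}\Big)\Big]^d .$$

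*Proof.* Optimality gives $Z^Tr-V\alpha\in\partial\Omega(\alpha)$. For two targets $f,f'$, put $e=f-f'$ and $u=\alpha(f)-\alpha(f')$. Since $\partial\Omega$ is monotone,
$$e^TZu\ge\|Zu\|^2+u^TVu. \tag{3}$$
In particular $\|Zu\|\le\|e\|$ and $e^T(r-r')\ge0$. For each $\eta>0$, the map $\Psi(f)=r+\eta f$ is therefore Lipschitz and injective.

Fix a set $S$ with $|S|\le s$. Let $F_S$ consist of the targets whose solution has support $S$ and satisfies $\|r\|\le\epsilon\rho$. For $f,f'\in F_S$, inequality (3) and maximization over $u_S$ give
$$e^TZu\le2e^TZ_Su_S-u_S^T(Z_S^TZ_S+vI)u_S\le e^TZ_S(Z_S^TZ_S+vI)^{-1}Z_S^Te .$$
It follows that
$$e^T(\Psi(f)-\Psi(f'))\ge e^TQe,\qquad Q=(I+Z_SZ_S^T/v)^{-1}.$$
By the Cauchy–Schwarz inequality, $\|Q^{-1/2}(\Psi(f)-\Psi(f'))\|\ge\|Q^{1/2}e\|$. So $Q^{1/2}F_S$ is a 1-Lipschitz image of $Q^{-1/2}\Psi(F_S)$. Such a map does not increase volume, and hence
$$\operatorname{vol}\Psi(F_S)\ge\det Q\cdot\operatorname{vol}F_S\ge\Big(1+\frac{\zeta s}{vd}\Big)^{-d}\operatorname{vol}F_S .$$
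The last step applies the arithmetic–geometric mean inequality to the eigenvalues of $Q^{-1}$.

The sets $\Psi(F_S)$ are disjoint and lie in the ball of radius $(\epsilon+\eta)\rho$. Sum over $S$ and let $\eta\to0$. □

Because the images are disjoint, the number of possible supports does not enter the bound. A greedy algorithm profits from having many supports to choose from, and this is the source of the gap.

**Theorem 5.1** *Under (1), every convex algorithm with budget $k$ on $\mathcal P(B,D)$ has a problem in that class for which*
$$E\,\Delta(\tilde\alpha)\ge\Big(\frac14-o(1)\Big)\frac{\lambda M^2B^2D_*}{k}.$$
*The inputs and the $o(1)$ term do not depend on the algorithm.*

*Proof.* Let $d=\lceil\min(D_*^2,\sqrt{kD_*})\rceil$ and $\zeta=d/k=o(1)$. Lemma 5.1 with $\Lambda=D_*-2\ln d$ gives $N\le e^{D_*}/d$ and $\rho_0^2=(2-o(1))D_*/d$. Divide the $n$ indices into $N$ groups of size at least $q=\lfloor n/N\rfloor$. Note that $q\ge dk$ and $q\ge ne^{-D_*}$.

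Let $e_j$ be the standard basis of $\mathbb R^n$, and let $\bar e_i$ be its average over group $i$. For $j$ in group $i$, define
$$a_j=\big(\sqrt\zeta\,z_i,\ \sqrt{1-\zeta}\,(e_j-\bar e_i)\big)\in\mathbb R^d\times\mathbb R^n . \tag{4}$$
These vectors have norm at most one. The target is $(f,0)$, where $f$ is uniform in the ball of radius $\rho=\sqrt\zeta\rho_0$. Thus $\rho^2=(2-o(1))D_*/k$.

Write $f=\sqrt\zeta\sum_i\beta_iz_i$ with $\beta$ a probability vector, and obtain $\hat\alpha$ by spreading $\beta_i$ evenly over group $i$. Then $\sum_j\hat\alpha_ja_j=(f,0)$, $\|\hat\alpha\|_1=1$ and $D(\hat\alpha)\le\ln(n/q)\le D$. So each of these problems is in the class.

Program (2) has the form in Lemma 5.2 with $V=(1-\zeta)(I-\Pi)$, where $\Pi$ projects onto the vectors that are constant on groups. If $u$ has at most $s$ nonzero entries, then $u^T\Pi u\le(s/q)\|u\|^2$. For $s\le3k$ we may therefore take $v=(1-\zeta)(1-3/d)=1-o(1)$.

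Fix $\delta\in(0,1)$ and condition on $\Omega$, which is independent of $f$. Apply Lemma 5.2 with $s=j\delta k$ and $\epsilon=(1-\delta)/(1+s/(vk))$, for $1\le j\le\lceil2/\delta\rceil$. Put $t=|S|/k$. Outside an event of probability at most $\lceil2/\delta\rceil(1-\delta)^d=o(1)$, either $t>2$ or
$$\|r\|\ge\frac{(1-\delta)\rho}{1+(t+\delta)/v}\ge\frac{\kappa\rho}{1+t},\qquad\kappa=\frac{v(1-\delta)}{1+\delta}.$$
We have $\Delta\ge\|r\|^2/2$, and $4/(1+t)^2\ge2-t$ for $t\ge0$. In both cases it follows that
$$\Delta(\tilde\alpha)\ge\frac{\kappa^2\rho^2}8(2-t).$$
Since $Et\le1$ and $2-t\le2$, taking expectations gives $E\Delta\ge(1-o(1))\kappa^2\rho^2/8$. Some fixed $f$ attains this average. As $\delta$ was arbitrary, the theorem follows. □

### 5.2 The matching upper bound

We begin by showing that Algorithm 1 controls sparseness directly, whatever the outputs are.

**Lemma 5.3** *For all inputs with $\|x_i\|\le M$ and all $y$, Algorithm 1 satisfies $E|S|\le k$.*

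*Proof.* First add $\frac\eta2\|\alpha\|^2$ to the objective, with $\eta>0$. Let $\alpha$ be the unique solution, $S$ its support, and $W=\|\alpha\|_\omega$. Condition on the free indices.

If $W=0$ for some $U$, then $\partial\Omega(\alpha)=\{0\}$. In that case $\alpha$ is the solution for every $U$, and $|S|\le m$. We may thus assume that $W>0$ always. Define $h_i=|\alpha_i|/W$, so that $\sum_i\omega_ih_i=1$.

Vary one non-free weight $\omega_i$. The solution is continuous and semialgebraic in $\omega_i$, so its sign pattern is constant on each of finitely many intervals. On an interval where $i\in S$, change the signs of basis vectors so that $\alpha_S>0$. The optimality condition is
$$Y^{-1}\alpha_S=(A\hat\alpha)_S,\qquad Y=(A_{SS}+\eta I+c\,\omega_S\omega_S^T)^{-1}.$$
Differentiating with respect to $\omega_i$ gives
$$\alpha_S'=-cWYe_i-c\alpha_iY\omega_S,\qquad W'=\alpha_i+\omega_S^T\alpha_S'.$$
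The terms containing $(Y\omega_S)_i$ cancel in the derivative of $\alpha_i/W$, which leaves
$$-\frac{\partial h_i}{\partial\omega_i}=cY_{ii}+h_i^2(1-c\,\omega_S^TY\omega_S)\ge cY_{ii}. \tag{5}$$
The inequality holds because $c\,\omega_S\omega_S^T\preceq Y^{-1}$.

For $u>m/n$ we have $ugg'=1$, and for $u<m/n$ we have $g=1$. In both ranges $(ug)'\le\omega$. Regard $h_i$ as a function of $U_i=u$, and integrate by parts using (5):
$$\int_0^1\omega h_i\,du\ge\int_0^1(ug)'h_i\,du\ge\int_0^1ug\Big(-\frac{dh_i}{du}\Big)du\ge c\int_{m/n}^1Y_{ii}\,1\{i\in S\}\,du .$$
Let $S'$ consist of the non-free $i\in S$ with $U_i>m/n$, and let $s=|S'|$. Taking expectations and summing over $i$ yields
$$c\,E\sum_{i\in S'}Y_{ii}\le1. \tag{6}$$

Let $P=(Y^{-1})_{S'S'}$. By the Schur complement formula, the sum in (6) is at least $\operatorname{tr}P^{-1}$. Since $\operatorname{tr}C\le M^2$, at most $m$ eigenvalues of $C$ exceed $M^2/m$. Consider those $u\in\mathbb R^{S'}$ for which $\omega_{S'}^Tu=0$ and $w(u)$ is orthogonal to the corresponding eigenvectors. They form a subspace of dimension at least $s-m-1$, on which
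$$u^TPu\le u^T\big[(\lambda+M^2/m)K_{S'S'}+\eta I\big]u .$$
The matrix in brackets has trace at most $(\nu+\eta)s$. If $s>m+1$, this also bounds the sum of the $s-m-1$ smallest eigenvalues of $P$. By the Cauchy–Schwarz inequality,
$$\operatorname{tr}P^{-1}\ge\frac{(s-m-1)^2}{(\nu+\eta)s}\ge\frac{s-2m-2}{\nu+\eta}.$$
The final bound holds trivially when $s\le m+1$.

Now (6) gives $Es\le2m+2+(\nu+\eta)/c$. Also $E|S\setminus S'|\le2m$, so $E|S|\le k+\eta/c$. As $\eta\to0$, the solution converges to the least norm solution of (2). Support size is lower semicontinuous, and Fatou's lemma completes the proof. □

**Lemma 5.4** *Let $F$ be the span of the free inputs. For every fixed $v\in H$,*
$$E\min_{v'\in F}\|v-v'\|_G^2\le(\lambda+M^2/m)\|v\|^2 .$$

*Proof.* Let $i_1,\dots,i_m$ be the free indices. Set $v_0=v$ and $v_j=v_{j-1}-(x_{i_j}^Tv_{j-1})x_{i_j}/M^2$. Then $v-v_j\in F$ and
$$\|v_j\|^2\le\|v_{j-1}\|^2-(x_{i_j}^Tv_{j-1})^2/M^2.$$
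Hence $\|v_j\|\le\|v\|$ and $\sum_{j<m}E\,v_j^TCv_j\le M^2\|v\|^2$. Take the $j$ with the smallest term. □

**Theorem 5.2** *Let $\Gamma=1+\sqrt{2+2\min(D(\hat\alpha),\ln(n/m))}$. On every problem with $\|x_i\|\le M$, Algorithm 1 satisfies $E|S|\le k$ and*
$$E\,\Delta(\tilde\alpha)\le\frac{\nu\|\hat\alpha\|_1^2}{2}\left[\frac1{\sqrt m}+\Gamma\sqrt{\frac{1+1/m}{4k'}}\right]^2 .$$

*Proof.* The support bound is Lemma 5.3. For any $\alpha$, put $a=\|w(\tilde\alpha)-\hat w\|_G$, $b=\|w(\alpha)-\hat w\|_G$ and $W=\|\tilde\alpha\|_\omega$. By optimality, $A(\hat\alpha-\tilde\alpha)$ is $cW$ times a subgradient of $\|\cdot\|_\omega$ at $\tilde\alpha$. Therefore
$$a^2-ab\le(\alpha-\tilde\alpha)^TA(\hat\alpha-\tilde\alpha)\le cW(\|\alpha\|_\omega-W)\le\frac c4\|\alpha\|_\omega^2 ,$$
which implies
$$a\le b+\frac{\sqrt c}2\|\alpha\|_\omega. \tag{7}$$

We choose $\alpha$ by Maurey sampling coupled to the weights. Assume $B=\|\hat\alpha\|_1>0$, the other case being trivial. Let $\pi_i=\min(1,mp_i)$ and $\beta_i=\hat\alpha_i1\{U_i\le\pi_i\}/\pi_i$, with $\beta_i=0$ if $p_i=0$. The $\beta_i$ are independent, with mean $\hat\alpha_i$ and variance at most $B^2p_i/m$. Hence $E\|w(\beta)-\hat w\|^2\le M^2B^2/m$. By Lemma 5.4, changing only the free coordinates of $\beta$ gives an $\alpha$ with
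$$Eb^2\le\nu B^2/m .$$

Since $\omega$ is nondecreasing, $\|\alpha\|_\omega\le\sum_i\omega(\pi_i)|\beta_i|$. Bounding the mean and variance of this sum gives
$$E\|\alpha\|_\omega^2\le B^2(1+1/m)\sum_ip_i\,\omega(\pi_i)^2 .$$
The quantity $\sum_ip_i\ln_+(n\pi_i/m)$ is at most $\ln(n/m)$. It is also at most $\sum_ip_i\ln_+(np_i)\le D(\hat\alpha)+1/e$, because $p\ln(1/(np))\le1/(en)$. The triangle inequality in $L^2(p)$ then gives $\sum_ip_i\omega(\pi_i)^2\le\Gamma^2$. Take $L^2$ norms in (7) and use $\Delta=a^2/2$. □

**Corollary 5.1** *Assume (1) and $\lambda k/M^2\to\infty$. Among convex algorithms with budget $k$ on $\mathcal P(B,D)$,*
$$\inf_{\text{algorithms}}\ \sup_{\mathcal P(B,D)}E\,\Delta(\tilde\alpha)=\Big(\frac14+o(1)\Big)\frac{\lambda M^2B^2D_*}k .$$

*Proof.* Take $m=\lceil k/\sqrt{\min(D_*,\lambda k/M^2)}\rceil$ in Theorem 5.2. Then $k'\sim k$, $\nu\sim\lambda M^2$, $1/m=o(D_*/k)$ and $\Gamma^2\le(2+o(1))D_*$. Theorem 5.1 gives the reverse inequality. □

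**Corollary 5.2** *For $8\le k\le n$ and $m=\lfloor k/8\rfloor$, Algorithm 1 satisfies*
$$E\,\Delta(\tilde\alpha)\le54\,R(\hat w)\,\frac{M^2}{\lambda k}\Big(1+\frac{15M^2}{\lambda k}\Big).$$

*Proof.* Here $m\ge k/15$ and $k'\ge k/4$, so Theorem 5.2 gives $E\Delta\le27\nu\|\hat\alpha\|_1^2(1+D(\hat\alpha))/k$. By Jensen's inequality, $1+D(\hat\alpha)\le e^{D(\hat\alpha)}\le n\sum_ip_i^2$. Finally, $\hat\alpha_i=(y_i-\hat w^Tx_i)/(\lambda n)$ implies $n\|\hat\alpha\|_2^2\le2R(\hat w)/\lambda^2$. □

Thus a single convex program has a bound independent of $n$. For $k\ge M^2/\lambda$ its order is $1/(\lambda k)$, compared with $1/(\lambda^2k)$ in Corollary 5.1 of [Zhang, 2002]. The order $1/(\lambda k)$ itself is familiar from stochastic gradient descent [Rakhlin et al., 2012].

## 6 Additional lower bounds

In practice one tunes the strength of the penalty after seeing the outputs, or refits on the selected terms. One might also replace the quadratic loss. We show that the logarithm survives each of these changes, under the conditions stated. In this section $D=\infty$, so $D_*=\ln(n/k)$.

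**Theorem 6.1** *Assume (1), and let $T=e^{o(k)}$. There are fixed inputs and random outputs, always giving a problem in $\mathcal P(B,\infty)$, with the following property. Let $\Omega_1,\dots,\Omega_T$ be closed proper convex penalties and $\ell_1,\dots,\ell_T$ finite convex functions on $H$, all chosen independently of the outputs. With probability $1-o(1)$,*
$$\Delta(\alpha)\ge\Big(\frac4{27}-o(1)\Big)\frac{\lambda M^2B^2\ln(n/k)}k$$
*for every $\alpha$ with at most $k$ nonzero entries that, for some $j$, is either*

*(a) a minimizer of $R(w(\alpha))+t\,\Omega_j(\alpha)$ for some $t>0$, or*

*(b) the unique minimizer of $\ell_j(\hat w-w(\alpha))+\Omega_j(\alpha)$.*

*Proof.* See Appendix A. □

Part (a) permits any rule for selecting a point from $T$ complete regularization paths. In the library formulation, part (b) permits any finite convex loss of the residual. Some condition such as uniqueness is needed there, since otherwise one could take $\ell_j=0$ and $\Omega_j=0$.

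**Theorem 6.2** *Assume (1). Consider a convex algorithm with budget $k$ on $\mathcal P(B,\infty)$ whose penalty distribution does not depend on the inputs. For some problem in this class,*
$$E\min_{\operatorname{supp}\alpha\subseteq S}\Delta(\alpha)\ge\Big(\frac1{16}-o(1)\Big)\frac{\lambda M^2B^2\ln(n/k)}k .$$

*Proof.* See Appendix B. □

## 7 Relationship among different methods

All the hard problems above satisfy $\|x_i\|_G^2\le\lambda M^2$. On them, the bound of [Jones, 1992, Barron, 1993] shows that the greedy Algorithm 1 of [Zhang, 2002] has error at most $\lambda M^2B^2/(2k)$. Every convex algorithm is therefore worse, on some problem, by a factor of at least $(1/2-o(1))D_*$.

Uniform sampling of centers is much more sensitive to $D$. Let a fraction $e^{-D}$ of the library equal a unit target, and let the remaining vectors be zero. If $D\ge\ln(2k)$, a uniform sample of size $k$ misses every useful vector with probability at least $1/2$. Its expected error is then at least $\lambda M^2B^2/4$.

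Finally, a fixed penalty that ignores the inputs has no bound decreasing in $k$, even for bounded $D$. For positive definite $K$, its solution is unique and continuous in $(K,y)$ by strong convexity, so the following applies.

**Proposition 7.1** *Let $1\le k\le n/4$. Consider a deterministic rule whose output is continuous in $(K,y)$ for $K\succ0$. On some problem in $\mathcal P(B,\ln2)$, it returns more than $k$ terms or has error at least $\lambda M^2B^2/16$.*

*Proof.* Take $b_1,\dots,b_n\in\mathbb R^{2k+1}$, any $2k+1$ of which are linearly independent. For a unit vector $u$, let $\theta_i(u)$ be $Lb_i^Tu$ clipped to $[-1,1]$. By compactness, for large $L$ at least $n-2k\ge n/2$ entries of $\theta(u)$ equal $\pm1$, for every $u$.

Use the library $a_i=(\theta_i,e_i)/\sqrt2$ and $\hat\alpha=\theta/n$. This problem is in the class and varies continuously with $u$. Its target has squared norm at least $1/8$. The inner product of the target with $\sum_i\alpha_ia_i$ is a positive multiple of $\theta^T\alpha$. Hence $\theta^T\alpha\le0$ implies $\Delta(\alpha)\ge1/16$.

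Suppose the output $\alpha(u)$ always has at most $k$ terms. Let $\Phi$ be a $2k\times n$ matrix, any $2k$ of whose columns are independent. By the Borsuk–Ulam theorem, $\Phi\alpha(u)=\Phi\alpha(-u)$ for some $u$, and so $\alpha(u)=\alpha(-u)$. Since $\theta$ is odd, one of these two problems has $\theta^T\alpha\le0$. □

## 8 Summary

We determined how far greedy approximation bounds extend to convex penalties chosen without seeing the outputs. Under (1) and $\lambda k/M^2\to\infty$, the optimal error is $(1/4+o(1))\lambda M^2B^2D_*/k$, and a squared random 1-norm attains it. The logarithmic loss persists under tuning and under a change of loss. For penalties that ignore the inputs, it also persists after refitting.

We do not know whether the constants $4/27$ and $1/16$ are optimal. It is also open whether a deterministic penalty tailored to the inputs can attain the bound of Corollary 5.1.

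## A Proof of Theorem 6.1

Let $d=3k$, and apply Lemma 5.1 with $\Lambda=\ln(n/d)$. Use the $z_i$, padded with zero vectors, as the library, and let $Z$ be the matrix with these columns. The target $f$ is uniform in the ball of radius $\rho_0$, where $\rho_0^2=(2/3-o(1))\ln(n/k)/k$.

Rescale lengths so that this radius is one. Let $\Sigma$ be the union of the spans of $k$ library vectors, and put $\eta=\exp(-\sqrt{k\ln(n/k)})$. By (1),
$$\ln(n/k)=o(\ln(1/\eta)),\qquad\ln(1/\eta)=o(k).$$
Probabilities below may be read as outer probabilities.

**Lemma A.1** *Fix $0<\epsilon<2/3$. There is $c_\epsilon>0$ such that the following eventually holds under (1), uniformly over finite convex $\ell$ and closed proper convex $\phi$ on $\mathbb R^d$. The probability that $\ell(f-p)+\phi(p)$ has a unique minimizer $p$, and that*
$$\|f-p\|<\epsilon,\qquad\operatorname{dist}(p,\Sigma)<\eta, \tag{8}$$
*is at most $e^{-c_\epsilon k}$.*

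*Proof.* Suppose first that $\ell$ and $\phi$ are strongly convex with Lipschitz gradients. The same is then true of their conjugates. Put $r=f-p$ and $\theta=\nabla\ell(r)=\nabla\phi(p)$, so that $p=\nabla\phi^*(\theta)$ and $r=\nabla\ell^*(\theta)$. Let $\Theta$ be the set of $\theta$ arising from targets in the unit ball that satisfy (8).

For $\gamma>0$, the map $\theta\mapsto\gamma p+r$ is Lipschitz and injective. Normalize volume so that the unit ball has volume one. By the area formula, the image of $\Theta$ has volume
$$\mathcal V(\gamma)=\int_\Theta\det\big(\gamma\nabla^2\phi^*+\nabla^2\ell^*\big)\,d\theta .$$
Both Hessians exist almost everywhere and are positive definite. Thus $\mathcal V$ is a polynomial with nonnegative coefficients. The required probability is $\mathcal V(1)$, and we bound $\mathcal V$ on either side of $1$.

For $\gamma<1$, the identity $\gamma p+r=\gamma f+(1-\gamma)r$ gives
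$$\mathcal V(\gamma)\le(\gamma+(1-\gamma)\epsilon)^{3k}.$$
On $\Theta$ we have $\|p\|\le2$. Hence $p$ is within $2\eta$ of one of at most $\binom nk(5/\eta)^k$ fixed points, and $p/\eta+r$ lies in that many balls of radius $3$. This gives
$$\mathcal V(1/\eta)\le3^{3k}\binom nk(5/\eta)^k\le\eta^{-(1+o(1))k}.$$

Fix $\gamma<1$, and define $\tau$ by $\gamma^{1-\tau}\eta^{-\tau}=1$, so that $\tau=o(1)$. Hölder's inequality applied to the terms of $\mathcal V$ yields
$$\mathcal V(1)\le\mathcal V(\gamma)^{1-\tau}\,\mathcal V(1/\eta)^\tau\le\left[\frac{(\gamma+(1-\gamma)\epsilon)^3}{\gamma}\right]^ke^{o(k)} .$$
At $\gamma=1$ the bracket equals one and has derivative $2-3\epsilon>0$. It is therefore less than one for some fixed $\gamma<1$. This proves the smooth case.

In general, replace each of $\ell,\phi$ by its Moreau envelope with parameter $1/j$, plus $\|\cdot\|^2/j$. The smooth case applies to these functions. Fix an $f$ with unique minimizer $p$. The envelopes are continuous and increase pointwise to $\ell$ and $\phi$. By compactness, on any fixed sphere around $p$, the smoothed objective eventually exceeds the original minimum by a fixed positive amount. At $p$ it exceeds that minimum by at most $O(1/j)$. By convexity, the smoothed minimizers converge to $p$. Since the conditions (8) are open, Fatou's lemma gives the same probability bound. □

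*Proof of Theorem 6.1.* Fix $0<\epsilon<2/3$ and one penalty $\Omega$. Define $\phi(p)=\inf\{\Omega(\alpha):Z\alpha=p\}$.

For (b), suppose the program has a unique minimizer for some $f$. Its sublevel sets are then compact. It follows that $\phi$ is closed and proper, and that its defining infimum is attained when finite. Whenever $\alpha$ is the unique minimizer, $Z\alpha$ is therefore the unique minimizer of $\ell(f-p)+\phi(p)$. Lemma A.1 applies.

For (a), we may assume that a minimizer exists for some $f$ and $t$. Then $\phi$ is proper, and replacing it by its closure preserves all existing fitted vectors. Let $p_t$ minimize $\frac12\|f-p\|^2+t\phi(p)$, and put $r_t=f-p_t$, so that $r_t/t\in\partial\phi(p_t)$. For $t<t'$, monotonicity gives
$$(1/t-1/t')\,r_t^T(r_{t'}-r_t)\ge\|r_{t'}-r_t\|^2/t'\ge0.$$
Consequently
$$\|p_t-p_{t'}\|^2\le\|r_{t'}\|^2-\|r_t\|^2. \tag{9}$$

Fix $L>1$. For integers $0\le i\le\eta^{-2}$, define the strongly convex losses
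$$\ell^{(i)}(r)=\frac{\|r\|^2}{2L}+\frac{L-1/L}2\big(\|r\|^2-i\eta^2\big)_+ .$$
By its optimality condition, the minimizer of $\ell^{(i)}(f-p)+\phi(p)$ equals $p_{t_i}$ for some $t_i\in[1/L,L]$. Here $t_i=L$ if $\|r_{t_i}\|^2<i\eta^2$, and $t_i=1/L$ if $\|r_{t_i}\|^2>i\eta^2$.

Suppose some $t\in[1/L,L]$ has $p_t\in\Sigma$ and $\|r_t\|<\epsilon$. Choose $i$ with $i\eta^2\le\|r_t\|^2<(i+1)\eta^2$. Residual norms are nondecreasing in $t$ by (9), so the description of $t_i$ forces
$$i\eta^2\le\|r_{t_i}\|^2\le\|r_t\|^2.$$
By (9) again, $\|p_{t_i}-p_t\|<\eta$. Thus $p_{t_i}$ satisfies (8). By Lemma A.1, such a $t$ exists with probability at most $(1+\eta^{-2})e^{-c_\epsilon k}$. This bound does not depend on $L$, so it holds for the whole range $t>0$.

A union bound over the $T$ penalties and losses leaves a failure probability of $o(1)$. Outside this event, every $\alpha$ in the theorem has error at least $\epsilon^2\rho_0^2/2$ in the original scale. Let $\epsilon$ tend to $2/3$ sufficiently slowly. □

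## B Proof of Theorem 6.2

We hide one useful basis vector among random vectors that the algorithm rarely selects.

Take $d$ and $z_1,\dots,z_N$ as in the proof of Theorem 5.1, so that $N\le n/(kd)$. This time let $\zeta=\sqrt{d/k}$, and put $\rho=\sqrt\zeta\rho_0$. On the first $\lceil n/2\rceil$ indices use the library (4), with groups of size at least $\lfloor kd/2\rfloor$. For each remaining index $j$, draw $i_j$ independently and uniformly from $\{1,\dots,N\}$, and set
$$a_j=(\sqrt\zeta\,z_{i_j},\ \sqrt{1-\zeta}\,e_j).$$
The target is $(f,0)$, with $f$ uniform in the ball of radius $\rho/2$. It has a representation of 1-norm $1/2$ on the grouped indices.

Let $\alpha^0$ be the algorithm's solution and $S^0$ its support. Let $r$ be the $\mathbb R^d$ component of its residual. Markov's inequality gives $P(|S^0|\le2k)\ge1/2$. Given the library and $\Omega$, Lemma 5.2 applies with $s=2k$ and $v=1-o(1)$. Hence, for fixed $\delta\in(0,1)$, with probability at least $1/2-o(1)$,
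$$\|r\|\ge r_*:=\frac{(1-\delta)\rho/2}{1+2\zeta k/(vd)}. \tag{10}$$
Define $h>0$ by $h^2=2\rho r_*$. Since $\zeta k/d\to\infty$,
$$h^2=(1-\delta-o(1))\ln(n/k)/k=o(1).$$

Choose $J$ uniformly among the last $\lfloor n/2\rfloor$ indices, so that $P(J\in S^0)\le k/\lfloor n/2\rfloor$. All minimizers of (2) have the same fitted vector, and only $a_J$ has a component along $e_J$. They therefore agree in coordinate $J$.

The index $i_J$ is uniform given all the other random choices. This is where we use that $\Omega$ ignores the inputs. Thus the probability that *some* value of $i_J$ makes coordinate $J$ nonzero is at most
$$N\,P(J\in S^0)=O(1/d)=o(1).$$

Suppose no value does, and that (10) holds. The objective restricted to $\alpha_J=0$ does not depend on $i_J$, so $\alpha^0$ is optimal for all $N$ values. Each value gives an element of $\partial\Omega(\alpha^0)$, namely the vector of inner products of the residual with the library. These elements differ only in coordinate $J$, which equals $\sqrt\zeta\,z_{i_J}^Tr$. By Lemma 5.1 and the convexity of $\partial\Omega(\alpha^0)$, we still have a subgradient if that coordinate is replaced by any number in $[-\rho\|r\|,\rho\|r\|]$.

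Now form a second problem by replacing $a_J$ with $(0,he_J)$ and the target with $(f,\frac h2e_J)$. This problem lies in $\mathcal P(1,\infty)$, and it is independent of $\Omega$. Run the algorithm on it with the same $\Omega$. At $\alpha^0$, the inner products outside coordinate $J$ are unchanged. In coordinate $J$ the inner product is $h^2/2=\rho r_*\le\rho\|r\|$.

So $\alpha^0$ is optimal for the second problem as well, and all its minimizers omit $J$. Every other library vector is orthogonal to $(0,e_J)$, so refitting leaves an error of at least $h^2/8$. This happens with probability at least $1/2-o(1)$. Averaging over the second problem and letting $\delta\to0$ proves the theorem. □
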